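# A Short Proof of Lipschitz Continuity for a Reformulated Quadratic Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal, Lee, and Panagou replace the feasible polyhedron of a parametric Quadratic Program (QP) by a ball inside it. They prove that the resulting Second-Order Cone Problem (SOCP) has a unique, feasible, Lipschitz minimizer, provided the data are Lipschitz, the constraint rows have unit norm, and a bounded Lipschitz feasible point is given. We prove this theorem, under the same assumptions, by one comparison of two minimizers. The proof (i) needs no solution formula, no case analysis, and no prior result on projections; and (ii) improves the Lipschitz constant to the best one expressible in the assumed bounds on the data.

## I. INTRODUCTION

This note concerns the parametric QP

$$
\min_{u\in K(x)}\|u-\pi_{\rm des}(x)\|^2,\qquad K(x)=\{u\in\mathbb R^m: A(x)u\le b(x)\},\tag{1}
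$$

with parameter $x\in\mathcal X\subset\mathbb R^n$ and data $A(x)\in\mathbb R^{p\times m}$, $b(x)\in\mathbb R^p$, $\pi_{\rm des}(x)\in\mathbb R^m$. When the minimizer serves as a feedback law, one wants it to be Lipschitz in $x$, so that the usual uniqueness theorem applies to the closed-loop trajectories. Smooth data do not ensure this [2]. Here is a variant of [1, Example 1].

*Example 1.* For $x\in[0,1]$, minimize $\|u-(0,1)\|^2$ subject to $u_1\le0$ and $u_2\sin x\le u_1\cos x$. At $x=0$ the minimizer is $(0,1)$. For $x>0$ the constraints force $u_2\le0$, and the minimizer is $(0,0)$.

Agrawal, Lee, and Panagou [1] remove such jumps by minimizing over a ball $\Phi(x)\subset K(x)$. The reformulation and the theorem on its regularity are theirs. Our aim is a simpler proof.

*Literature Review:* Regularity results for (1) itself usually require constraint qualifications; see [3] and the survey [4]. The proof in [1] avoids these. It obtains uniqueness from strong convexity and writes the minimizer in closed form. It then proves a lemma on balls of varying radius, in four cases, using that formula and the nonexpansiveness of convex projections.

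The ideas used below have classical sources. Adding two first-order optimality conditions is the textbook proof that projection onto a fixed convex set is nonexpansive [5, Ch. I]. Shifting one solution to obtain a test point for another problem is a familiar device for variational inequalities, and projections onto translates of a fixed set are treated by Nesterov and Scrimali [6]. That a ball slides freely inside a larger one is the simplest instance of a notion from convex geometry [7, Sec. 3.2]. The proof below invokes no result from these works.

*Contributions:* Under the hypotheses of [1], restated as Assumptions 1 and 2, we

- prove [1, Theorem 1] in full, obtaining uniqueness and Lipschitz continuity from one inequality,
- improve its constant, and show that the new constant is sharp already for $m=2$,
- observe that the same proof allows any fixed nonempty compact convex subset of the unit ball as the shape of $\Phi$,
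- give a counterexample to the Lipschitz claim of [1, Conjecture 1], in which the shape varies.

The idea is to slide the smaller of two balls inside the larger until it covers the larger ball's minimizer. This one translation turns each minimizer into a competitor for the other, and the two problems can then be compared as if the feasible set were fixed.

## II. PRELIMINARIES

Norms are Euclidean, and $B$ is the closed unit ball of $\mathbb R^m$. A map $f$ on $\mathcal X$ is *Lipschitz with constant $L$* if $\|f(x')-f(x)\|\le L\|x'-x\|$ for all $x,x'\in\mathcal X$. We write the constraints of (1) as $a_i(x)^\top u\le b_i(x)$, $i=1,\dots,p$.

### Convex Optimization

We need one fact. If $u$ minimizes $\|\cdot-d\|^2$ over a convex set $S$, then

$$
(u-d)^\top(v-u)\ge0\qquad\text{for all }v\in S.\tag{2}
$$

Indeed, $t\mapsto\|u+t(v-u)-d\|^2$ attains its minimum over $[0,1]$ at $t=0$, so its derivative there is nonnegative.

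### Problem Statement

The task is to show that the reformulation of [1] has exactly one minimizer, that it lies in $K(x)$, and that it is Lipschitz in $x$. The hypothesis on the data is the following.

**Assumption 1.** For all $i$ and $x$, $\|a_i(x)\|=1$. The maps $a_i$, $b_i$, $\pi_{\rm des}$ are Lipschitz with constants $L_{a_i}$, $L_{b_i}$, $L_{\rm des}$.

## III. SOLUTION

### A. Main Result

The ball is centered at a known feasible point.

**Assumption 2.** A map $\pi_{\rm f}:\mathcal X\to\mathbb R^m$ is given that is Lipschitz with constant $L_{\rm f}$ and satisfies $\pi_{\rm f}(x)\in K(x)$ and $\|\pi_{\rm f}(x)\|\le\overline U_{\rm f}$ for all $x\in\mathcal X$.

The SOCP of [1] is

$$
\min_{u\in\Phi(x)}\|u-\pi_{\rm des}(x)\|^2,\qquad \Phi(x)=\pi_{\rm f}(x)+r(x)B,\tag{3}
$$

where

$$
r(x)=\min_i\big(b_i(x)-a_i(x)^\top\pi_{\rm f}(x)\big)\ge0.\tag{4}
$$

As in [1], put $L_r=\max_i\big(L_{b_i}+L_{\rm f}+L_{a_i}\overline U_{\rm f}\big)$.

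**Theorem 1** ([1, Theorem 1], with an improved constant). *Under Assumptions 1 and 2:*

1. *For each $x\in\mathcal X$, problem (3) has exactly one minimizer $\pi_{\rm socp}(x)$.*
2. *This minimizer belongs to $K(x)$.*
3. *The map $\pi_{\rm socp}$ is Lipschitz on $\mathcal X$ with constant*

$$
L=\sqrt{L_{\rm des}^2+(L_{\rm f}+L_r)^2}.\tag{5}
$$

*Proof.* Write $c=\pi_{\rm f}(x)$ and $d=\pi_{\rm des}(x)$. We drop the argument $x$, and a prime denotes evaluation at $x'$.

[Existence and Second Claim] The ball $\Phi$ is nonempty and compact, so a minimizer exists. For $z\in B$ we have $a_i^\top(c+rz)\le a_i^\top c+r\le b_i$, so $\Phi\subset K$.

[Uniqueness and Third Claim] Let $u,u'$ be any minimizers at $x,x'$, labeled so that $r\le r'$. Write $u'=c'+r'z$ with $z\in B$, and set

$$
q=c'-c+(r'-r)z.
$$

Then $u'-q=c+rz\in\Phi$. Also $u+q\in\Phi'$, because

$$
u+q-c'=(u-c)+(r'-r)z\in rB+(r'-r)B\subset r'B.\tag{6}
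$$

Apply (2) to $u$ with $v=u'-q$, and to $u'$ with $v=u+q$. With $h=u'-u$ and $e=d'-d$, this gives

$$
(u-d)^\top(h-q)\ge0,\qquad (d'-u')^\top(h-q)\ge0.
$$

Their sum is $(e-h)^\top(h-q)\ge0$. Completing the square,

$$
\|h\|^2\le\|h\|^2+2(e-h)^\top(h-q)=\|e\|^2+\|q\|^2-\|e+q-h\|^2.\tag{7}
$$

If $i$ attains the minimum in (4) at $x$, then

$$
0\le r'-r\le(b_i'-b_i)-a_i'^\top(c'-c)-(a_i'-a_i)^\top c\le L_r\|x'-x\|.
$$

Thus $\|q\|\le(L_{\rm f}+L_r)\|x'-x\|$, while $\|e\|\le L_{\rm des}\|x'-x\|$. By (7),

$$
\|u'-u\|\le L\|x'-x\|.
$$

Taking $x'=x$ gives uniqueness, and the general case is the third claim. ∎

**Remark 1** (Comparison with the earlier proof). Let $P_r$ denote projection onto $rB$. The four cases of [1, Lemma 2] can be condensed to

$$
\|P_rw-P_{r'}w'\|\le\|P_rw-P_rw'\|+\|P_rw'-P_{r'}w'\|\le\|w-w'\|+|r-r'|.
$$

Even this version rests on three earlier facts: the projection is unique, it is nonexpansive, and it is given by the radial formula. The argument above replaces all three, together with the splitting. It is only the usual proof of nonexpansiveness, which is the case $q=0$, with one translation inserted.

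The splitting is applied to $w=\pi_{\rm des}-\pi_{\rm f}$, after which $\pi_{\rm f}$ is added back. This leads to the constant $L_{\rm des}+2L_{\rm f}+L_r$ of [1]. The constant (5) is at most $L_{\rm des}+L_{\rm f}+L_r$.

The local statement [1, Corollary 1] follows at once.

**Corollary 1.** *Suppose that $\|a_i(x)\|=1$ and $\pi_{\rm f}(x)\in K(x)$ for all $i$ and $x$, and that $a_i,b_i,\pi_{\rm des},\pi_{\rm f}$ are locally Lipschitz. Then the first two claims of Theorem 1 hold, and $\pi_{\rm socp}$ is locally Lipschitz.*

*Proof.* Each point has a bounded neighborhood in $\mathcal X$ on which these finitely many maps are Lipschitz, hence bounded. Apply Theorem 1 there. ∎

### B. Replacing the Ball

Since no solution formula was used, the feasible set need not be round.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and let $C\subset B$ be nonempty, compact, and convex. Then Theorem 1 holds for $\Phi(x)=\pi_{\rm f}(x)+r(x)C$, with the same constant.*

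*Proof.* Replace $B$ by $C$ in the proof. We still have $\|z\|\le1$, and the inclusion $rC+(r'-r)C\subset r'C$ in (6) follows from convexity. ∎

If $C$ is a polytope, the reformulated problem is again a QP, at the price of a smaller feasible set.

### C. The Conjecture

To reduce conservatism, [1] also proposes the constraints

$$
\|u-\pi_{\rm f}(x)\|^2\le2k\big(b_i(x)-a_i(x)^\top u\big),\qquad i=1,\dots,p,\tag{8}
$$

with $k>0$ fixed. The third claim of [1, Conjecture 1] is that, under Assumptions 1 and 2, the minimizer of $\|u-\pi_{\rm des}(x)\|^2$ subject to (8) is Lipschitz. These sets change shape with $x$, so (6) is unavailable. In fact the claim fails for every $k>0$.

*Example 2.* Let $\mathcal X=[-\frac1{2k},\frac1{2k}]$, $m=p=2$, and

$$
a_1=-a_2=(1,0),\qquad b_1(x)=b_2(x)=|x|,\qquad \pi_{\rm f}=0,\qquad \pi_{\rm des}=(0,1).
$$

Both assumptions hold, and (8) reads $\|u\|^2+2k|u_1|\le2k|x|$. Put $\rho=\sqrt{2k|x|}\le1$. The feasible set lies in $\rho B$ and contains $(0,\rho)$, the point of $\rho B$ nearest to $\pi_{\rm des}$. The minimizer is therefore $(0,\sqrt{2k|x|})$, which is not Lipschitz near $x=0$.

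This example does not address the variant in which $r(x)$ is assumed bounded away from zero.

## IV. CASE STUDY

We show that (5) is sharp, even with one constraint in the plane. Fix any $L_{a_1},L_{b_1},L_{\rm des},L_{\rm f}\ge0$ and $\overline U_{\rm f}>0$. Set $\omega=L_{\rm f}/\overline U_{\rm f}$ and $R=\overline U_{\rm f}+L_{b_1}$, and choose $s>R$. On $\mathcal X=[-1,1]$, let

$$
\begin{aligned}
a_1(x)&=-\big(\cos (L_{a_1}x),\ \sin (L_{a_1}x)\big), & b_1(x)&=R+L_{b_1}x,\\
\pi_{\rm f}(x)&=\overline U_{\rm f}\,\big(\sin(\omega x),\ \cos(\omega x)\big), & \pi_{\rm des}(x)&=\big(s,\ \overline U_{\rm f}+L_{\rm des}x\big).
\end{aligned}
$$

Then

$$
r(x)=R+L_{b_1}x+\overline U_{\rm f}\sin\big((L_{a_1}+\omega)x\big)\ge0,
$$

so both assumptions hold with the prescribed constants. At $x=0$, the radius equals $R$ and has derivative $L_r$.

Let $w=\pi_{\rm des}-\pi_{\rm f}$. Since $w(0)=(s,0)$, we have $\|w\|>r$ near $0$. There $\pi_{\rm socp}=\pi_{\rm f}+rw/\|w\|$, because this point attains the lower bound $\|w\|-r$ on the distance from $\pi_{\rm des}$ to $\Phi$. At $0$, the derivative of $\pi_{\rm f}$ is $(L_{\rm f},0)$ and that of $w/\|w\|$ is $(0,L_{\rm des}/s)$. Hence

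$$
\frac{d\pi_{\rm socp}}{dx}(0)=\Big(L_{\rm f}+L_r,\ \frac Rs\,L_{\rm des}\Big).
$$

The norm of this vector tends to $L$ as $s\downarrow R$. Thus no smaller function of the constants in Assumptions 1 and 2 can replace (5) in Theorem 1.

## V. CONCLUSIONS

The theorem of Agrawal, Lee, and Panagou follows, under its original assumptions, from one translation and the first-order optimality condition. The argument gives the sharp constant and applies to translated and scaled copies of any nonempty compact convex subset of the unit ball. Example 2 shows that Lipschitz continuity can be lost once the shape of the feasible set is allowed to vary.
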